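# LOWER BOUNDS ON THE RANK AND HEIGHT OF PERTURBATIONS FOR THE GENERALIZED SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The generalized simplex method prevents cycling in a program with $m$ equations by appending a matrix of rank $m$ to the right-hand side. This paper bounds what can be saved by choosing the appended integer matrix to suit the program. For fixed $\varepsilon$ and $C$, we construct programs of polynomial size that cycle under every such matrix which keeps the initial basis feasible, has rank $\rho\le(1-\varepsilon)m$, and has entries bounded by $m^{Cm/\rho}$. The pivot rule is that of the largest coefficient, with remaining ties broken by least index. For the removal of degeneracy, we prove a lower bound of optimal order for certain sparse fractional matching problems, and a nearly optimal one for certain totally unimodular problems.

## Background and Summary

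Dantzig, Orden and Wolfe [1] made the simplex method finite by treating the variables as lexicographically ordered vectors. Their proof requires a right-hand side of full row rank, which they obtain by appending an identity matrix. They also point out that the transportation problem has a simple perturbation of its own [2]. There, a single column of small integers is enough.

This suggests a question: does every program have a much cheaper perturbation than the identity, if we may inspect the program before choosing it? We measure the cost by the *rank* $\rho$ of the appended integer matrix and its *height* $W$, the largest absolute value of an entry. Rank can be traded for height, as in the method of Charnes [3], where a parameter of polynomial length suffices [4]. A familiar counting argument (Section I) shows that $\rho\log W=O(m\log n)$ is enough for $n$ variables, and so is $\rho\log W=O(n)$.

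We show that little more can be achieved.

- Section II gives, for fixed $\varepsilon$ and $C$ and each large $m$, one program of polynomial size that cycles under *all* initially feasible perturbations with $\rho\le(1-\varepsilon)m$ and $\rho\log W\le Cm\log m$. It uses the entering rule of [1] and breaks remaining ties by least index. Thus perturbations of polynomial height cannot in general save any fixed fraction of the rank.
- Section III gives fractional matching problems of bounded degree in which the removal of degeneracy requires $\rho\log(mW)=\Omega(m)$. This order is optimal. The simple device for transportation therefore has no counterpart for nonbipartite graphs.
- Section IV gives totally unimodular problems, dual to capacitated network flow, in which it requires $\rho\log(nW)=\Omega(n/\log^2n)$.

Earlier cycling examples defeat the unperturbed method [5] or a particular anti-cycling procedure [6]. Matoušek and Škovroň [7] proved a lower bound for removing degeneracy from abstract LP-type problems, where the cost is dimension.

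The closest earlier result known to us is due to Kane, Lovett and Rao [8]; later work is surveyed in [9]. They showed that if the edges of $K_{t,t}$ carry weights in an abelian group and no simple cycle has signed weight zero, then the group has order at least $2^{t/2-2}$. They also showed that order $2^{O(t)}$ suffices. In terms of the number $\nu$ of edges, their bound is $2^{\Omega(\sqrt\nu)}$. Theorem IV raises it, on other graphs, to $2^{\Omega(\nu/\log^2\nu)}$. Order $2^\nu$ is always enough.

All our statements concern perturbations fixed before the computation begins.

## SECTION I

## RANK AND HEIGHT OF A PERTURBATION

Consider the problem

$$\text{minimize } cx\quad\text{subject to}\quad Ax=b,\quad x\ge0,\tag{1}$$

where $A$ is an $m\times n$ matrix of rank $m$. A *perturbation* is an integer matrix $E$ with $m$ rows and any number of columns. Its rank is $\rho$, and $W\ge1$ is an integer bounding its entries in absolute value. Logarithms are to base 2.

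Put $M=[b,E]$. The variables of a basis $B$ take as values the rows of $B^{-1}M$. The basis is *feasible* if these rows are lexicographically nonnegative, and *degenerate* if one of them is zero. We say that $E$ *removes degeneracy* if no feasible basis is degenerate.

The multipliers of $B$ are the entries of $c_BB^{-1}$. Each column $A_j$ corresponds to an inequality $(c_BB^{-1})A_j\le c_j$ on the multipliers, which is tight if the column is basic. By *the method* we mean the following iteration. The column whose inequality is most violated enters. The lexicographic ratio test on $B^{-1}M$ selects the leaving column. Any remaining tie goes to the least index. Feasibility is preserved.

**Theorem I:** *If $W^\rho>\binom n{m-1}$, then some perturbation with $\rho$ columns and entries in $\{1,\dots,W\}$ removes degeneracy.*

This is folklore. If a basis is degenerate, then $m-1$ of its columns span a hyperplane containing every column of $E$. A random column lies in a given hyperplane with probability at most $1/W$, and there are at most $\binom n{m-1}$ such hyperplanes. This proves the theorem.

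Our lower bounds use the count underlying Siegel's lemma. If $F$ is an integer matrix with $k$ rows, rank at most $\rho$ and height at most $W$, then

$$\#\{\,yF: y\in\{0,\dots,h\}^k\,\}\le(khW+1)^\rho.\tag{2}$$

Indeed, $yF$ is determined by at most $\rho$ of its entries, and each lies in an interval of length $khW$.

## SECTION II

## A PROGRAM THAT CYCLES UNDER ALL SMALL PERTURBATIONS

**Theorem II:** *Fix $0<\varepsilon<1$ and $C>0$. For every large $m$ there is a problem (1) with integer data of total length polynomial in $m$, a bounded feasible set, and a feasible identity basis, which has the following property. Started from that basis, the method cycles for every perturbation that keeps the basis feasible and satisfies*

$$\rho\le(1-\varepsilon)m,\qquad W^\rho\le m^{Cm}.\tag{3}$$

One cannot take $\varepsilon=0$, by [1]. Nor can $C$ tend to infinity while the size stays polynomial, by Theorem I.

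The program runs through all pairs of small linear relations that the rows of $E$ might satisfy. When it reaches a true pair, two basic variables vanish and a cycle begins. The counter is in the tradition of Klee and Minty [10], and Disser and Skutella [11] have used a counter to make the simplex method search through signed sums. The final cycle repeats by symmetry, as do those of [5] and [6].

**Two small relations.** Put

$$g=\lfloor\varepsilon m/8\rfloor,\quad k=m-3g-2,\quad h=m^{\lceil2(C+1)/\varepsilon\rceil},\quad K=2h^2.$$

The first $k$ rows of the program will be called *data rows*. Let $F$ be the corresponding part of $E$, with rows $F_i$. For large $m$ we have $k-1-\rho\ge\varepsilon m/2$, so (3) gives

$$(h+1)^{k-1}>(h+1)^\rho(kW)^\rho\ge(khW+1)^\rho.$$

By (2), there is a nonzero integer vector $y$ with $yF=0$, entries at most $h$ in absolute value, and any one prescribed entry zero.

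Take such a $y$, with $y_r\ne0$. Take another, $y'$, with $y'_r=0$, and choose $r'$ with $y'_{r'}\ne0$. Up to a common sign, the vectors $y'_{r'}y-y_{r'}y'$ and $y_ry'$ give relations

$$dF_r+\sum_{i\ne r,r'}u_iF_i=0,\qquad dF_{r'}+\sum_{i\ne r,r'}v_iF_i=0,\tag{4}$$

with integers $1\le d\le K$ and $|u_i|,|v_i|\le K$.

**The program.** The construction does not depend on $E$. Divide the data rows into $g$ groups of size at most $L=\lceil k/g\rceil=O(1/\varepsilon)$. An *instruction* for a group specifies two distinct data rows $r,r'$, a number $d$, and numbers $u_i,v_i$ for the rows $i\ne r,r'$ of that group, all in the ranges just given.

A group has at most $N=k^2(2K+1)^{2L+1}$ instructions, a polynomial in $m$. For each group, assign an instruction to every even $a\in\{1,\dots,2N\}$ so that all its instructions occur.

The $m$ rows are:

- the data rows, with right-hand sides $0$ and multipliers $\pi_1,\dots,\pi_k$;
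- a *bounding row*, with right-hand side $1$ and multiplier $\lambda$;
- $3g+1$ *counter rows*, with multipliers $t_1,s_1,q_1,\dots,t_g,s_g,q_g,t_{g+1}$, in this order.

We specify each column and its cost by writing its inequality. Put

$$q_0=-1,\qquad H=30K^2,\qquad D_{j,a}=a^2+2at_j-s_j.$$

For $1\le a\le2N$ there are the columns of *digit* $j$,

$$t_j\le a\,q_{j-1}\qquad(1\le j\le g+1),\tag{5}$$

and the *follower* columns

$$s_j\le a^2+2at_j,\qquad q_j\le(-1)^{a+1}+2D_{j,a}\qquad(1\le j\le g).\tag{6}$$

For each group $j$, each even $a$, and each row $i\ne r,r'$ of the group, the assigned instruction gives two *link* columns

$$\lambda\pm(d\pi_i-u_i\pi_r-v_i\pi_{r'})\le1+HD_{j,a}.\tag{7}$$

For each even $a$, the rows $r,r'$ named by the instruction of group 1 give four *axis* columns and four *diagonal* columns:

$$\lambda\pm\pi_i\le5+3t_{g+1}+HD_{1,a}\quad(i=r,r'),\qquad
\lambda\pm3\pi_r\pm3\pi_{r'}\le9+HD_{1,a}.\tag{8}$$

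There is one *slack* column, $\lambda\le0$. The slack and the columns (7), (8) are the *working* columns. Finally, each row has an *artificial* column, stating that its multiplier is at most $H$. The artificials form the initial basis. Number the columns so that axis columns precede diagonal columns.

**Feasible bases.** A counter row *owns* its artificial and the columns of (5), (6) that have its multiplier on the left. These have coefficient 1 in that row. Every other column meeting the row is a working column or is owned by a later row.

Let $\Delta$ be the largest absolute entry of the matrix. Give the $i$th counter row from the end the right-hand side $(4\Delta)^i$. In a real feasible solution the working variables sum to at most 1. By induction on $i$, the variables owned by this row have a positive sum of at most $2(4\Delta)^i$, because the other variables contribute in absolute value at most

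$$\Delta\Big(1+2\sum_{1\le l<i}(4\Delta)^l\Big)<(4\Delta)^i.$$

The remaining artificials are bounded by their equations, so the feasible set is bounded.

Any basis needs $k+1$ columns meeting the data and bounding rows. Hence *every feasible basis contains exactly one column owned by each counter row, and its value has positive first component*. In particular, an entering owned column replaces the column with the same owner, and an entering working column replaces no owned column.

**Order of entry.** Arrange the columns in classes of decreasing priority:

1. all followers;
2. all working columns;
3. the digit columns, one to a class, in the order of digits $g+1,g,\dots,1$, and by increasing $a$ within a digit;
4. all artificials.

Let the integer $\Lambda$ exceed the ratio of any two positive violations at any basis. By Cramer's rule it may be taken of polynomial length. Multiply the columns and costs of the successive classes, starting from the lowest, by $1,\Lambda,\Lambda^2,\dots$.

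This changes neither the multipliers, nor the feasible bases, nor the outcome of a ratio test. The method now selects the most violated inequality in the highest class that has a violation. We continue to write the inequalities unscaled.

**The counter.** Suppose, for a contradiction, that the run is finite. Since the feasible set is bounded, it ends with no inequality violated.

Call a basis *$j$-settled* if it satisfies the follower inequalities, the working inequalities, and those of all digits after $j$. Say that it *reads* $(a_1,\dots,a_j)$ if the columns with these indices are basic in digits $1,\dots,j$.

Suppose the follower inequalities hold and $t_j=-a$, where $j\le g$ and $a\in\{1,\dots,2N\}$. Each counter row owns a tight inequality, so (6) gives

$$s_j=-a^2,\qquad D_{j,a'}=(a'-a)^2,\qquad q_j=(-1)^{a+1}.\tag{9}$$

Thus a $j$-settled basis reading $(a_1,\dots,a_j)$, with $a_1,\dots,a_{j-1}$ even, has $q_{i-1}=-1$ and $t_i=-a_i$ for $i\le j$. If $a_j<2N$, its next pivot replaces $a_j$ by $a_j+1$. Digits $1,\dots,j$ then stay fixed until the next $j$-settled basis, which exists because the run is finite.

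We claim that *for all even $a_1,\dots,a_{j-1}$ and every $a_j$, the run contains a $j$-settled basis reading $(a_1,\dots,a_j)$.* By the preceding paragraph, it suffices to obtain $a_j=1$. We use induction on $j$.

At the first 1-settled basis we still have $t_1=H$, so column 1 of digit 1 enters. This settles $j=1$.

For $j>1$, take the $(j-1)$-settled basis reading $(a_1,\dots,a_{j-2},a_{j-1}-1)$. There $q_{j-1}=1$ by (9), and the inequalities of digit $j$ hold. Its basic column must therefore be column 1. The next pivot advances digit $j-1$, and the first $j$-settled basis after that pivot reads $(a_1,\dots,a_{j-1},1)$. This proves the claim.

**The cycle.** Choose even $a_1,\dots,a_g$ whose instructions all agree with (4). Consider a $(g+1)$-settled basis of the run reading $(a_1,\dots,a_g,1)$. Call a column of (7) or (8) *active* if its term $D_{j,a}$ is zero. By (9), this term is at least 1 for the inactive columns.

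Multiply the tight inequalities of the $k+1$ unowned basic columns by the first components of their values, and add. The left sides sum to $\lambda$. Every right side except that of the slack is at least 1. Since $\lambda\le0$, all these first components vanish except that of the slack. Hence the slack is basic with first component 1, and $\lambda=0$.

Whenever $\lambda=0$, the active links are satisfied, and $|\pi_r|,|\pi_{r'}|\le4$, we have $|\pi_i|\le9K$ for every $i$. The left sides of (7), (8) are then at most $27K^2<H-1$. So for $t_{g+1}=-1$ or $-2$, no inactive column and no unowned artificial is tight or violated.

At the present basis, the active inequalities (8) describe the octagon

$$|\pi_r|\le2,\qquad|\pi_{r'}|\le2,\qquad|\pi_r|+|\pi_{r'}|\le3.$$

At most two of them are tight, and at most one active link is tight for each $i\ne r,r'$. The $k$ remaining basic columns are therefore one link for each such $i$, together with the axis and diagonal columns at a corner of the octagon.

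Combine the data rows with the coefficients of either relation (4). The active links cancel, and so does the right-hand side $[0,F]$. Since the axis and diagonal columns are independent in rows $r,r'$, *both of their variables are zero vectors*.

The next pivot makes $t_{g+1}=-2$. The two variables remain zero by the same argument, and the followers remain satisfied. The active axis inequalities now have right side $-1$.

Denote the eight active columns (8) by their entries in rows $r,r'$. They are invariant under the symmetries of the square, so we may assume that $(1,0)$ and $(3,3)$ are basic. The next two pivots are as follows.

| Basic columns | $(\pi_r,\pi_{r'})$ | Positive violations | Entering column | Leaving column |
|---|---|---|---|---|
| $(1,0),(3,3)$ | $(-1,4)$ | $(-3,3)$ by 6; $(0,1)$ by 5; $(-1,0)$ by 2 | $(-3,3)=(3,3)-6(1,0)$ | $(3,3)$ |
| $(1,0),(-3,3)$ | $(-1,2)$ | $(0,1)$ by 3; $(-1,0)$ by 2 | $(0,1)=(1,0)+\frac13(-3,3)$ | $(1,0)$ |

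No other column of equal or higher priority is violated. Indeed, the basic links stay tight, their opposites have left side $-1$, and the bound above covers the inactive columns.

No other basic variable can leave. The links have coefficient zero in the expansion of the entering column, while the slack and the owned variables have positive first components. The tie in the second pivot goes to the axis column by our numbering.

The resulting pair $(0,1),(-3,3)$ is the first pair turned through a right angle. The same two pivots therefore repeat in rotated form, and the basis recurs after eight pivots. This contradicts finiteness and establishes Theorem II.

## SECTION III

## FRACTIONAL MATCHINGS

For a graph with $m$ vertices, consider the constraints

$$\sum_{e\ni v}x_e+\sigma_v=1\quad\text{for every vertex }v,\qquad x,\sigma\ge0.\tag{10}$$

If the graph is bipartite, one column with entries $+1$ on one side and $-1$ on the other removes degeneracy. The second component of each basic variable is then, up to sign, the number of vertices in a nonempty subtree.

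**Theorem III:** *For infinitely many $m$ there is a graph with $m$ vertices, of degree bounded by an absolute constant, for which every perturbation removing degeneracy from (10) satisfies*

$$(mW+1)^\rho\ge2^{m/4}.$$

Here $n=O(m)$. With Theorem I, this shows that for $W\ge m$ the least sufficient rank is $\Theta(1+m/\log W)$.

**Proof:** By Gallager [12], there are $\delta>0$ and arbitrarily large $k$ admitting a binary linear code of length $k$ with the following properties. It has at least $2^{k/2}$ words, and every nonzero word has weight at least $\delta k$. It is defined by parity checks on six coordinates each, with each coordinate in three checks.

Form a graph $Q$ on the coordinates by joining those that share a check. Add the edges of a bounded-degree graph in which any two disjoint sets of at least $\delta k$ vertices are joined by an edge. A random regular graph of sufficiently large constant degree has this property [13].

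*The support of every nonzero word is connected in $Q$.* Each check meets at most one component of the support, so each component is itself the support of a word. It thus has at least $\delta k$ elements, and two components would be joined by an edge.

Our graph has vertices $i^+,i^-$ for each coordinate $i$, so $m=2k$. It has the edges $i^+i^-$, called *rungs*, and all four edges $i^\pm j^\pm$ for each edge $ij$ of $Q$.

Subtract equation $i^-$ from equation $i^+$. The resulting $k$ equations do not involve the rungs. Their columns are $\pm e_i$ and, for $ij\in Q$, all of $\pm e_i\pm e_j$, where the $e_i$ are unit vectors. Their right-hand side is $[0,F]$, with $F$ of rank at most $\rho$ and height at most $2W$.

Suppose $(mW+1)^\rho<2^{k/2}$. By (2), two words, regarded as integer vectors, have the same product with $F$. Their difference $y\in\{0,\pm1\}^k$ satisfies $yF=0$ and has connected support $S$. Take the columns

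- $e_i$ for $i\notin S$;
- $y_ie_i-y_je_j$ for the edges $ij$ of a spanning tree of $S$;
- $e_r$ for one $r\in S$.

They form a basis for the $k$ equations. All but the last are orthogonal to $y$, so the last variable is zero. Replace each column whose variable is lexicographically negative by its opposite.

Now adjoin the rungs. The equations $i^-$ determine their values, which have first component 1. We have obtained a feasible degenerate basis of (10), establishing Theorem III.

## SECTION IV

## NETWORKS

A *cycle* in a directed graph will mean a simple cycle of the underlying undirected graph. Its *signed weight* is the weight of its forward arcs minus that of its backward arcs.

**Theorem IV:** *There is $\gamma>0$ such that, for infinitely many $\nu$, some directed graph $G$ with $\nu$ arcs has the following property. If the arcs have weights in an abelian group, and the sums over sets of arcs take at most $2^{\gamma\nu/\log^2\nu}$ values, then some cycle has signed weight zero.*

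**Theorem V:** *For infinitely many $n$ there is a totally unimodular system $Ax=0$, $x\ge0$, with $n$ variables, for which every perturbation removing degeneracy satisfies*

$$\rho\log(nW+1)=\Omega(n/\log^2n).$$

**Proofs:** We first deduce Theorem V from Theorem IV. Fix a spanning forest of $G$, and let the rows of $T$ be the signed incidence vectors of its fundamental cycles. Then $A=[T,-T]$ is totally unimodular, has full row rank, and has $n=2\nu$ columns. The system is the dual of a capacitated circulation problem with the potentials eliminated, and perturbing it amounts to perturbing the arc costs.

Give the forest arcs weight zero, and give each other arc its row of $E$. By (2), the sums take at most $(nW+1)^\rho$ values. If Theorem IV applies, a cycle of signed weight zero has incidence vector $yT$ with $y\ne0$ and $yE=0$.

Every circulation supported on this cycle is a multiple of $yT$. Hence the columns of $T$ off the cycle span the hyperplane $y^\perp$. Choose a basis of that hyperplane among them and add one column outside it. The added variable is zero, and changes of sign make the basis feasible. This proves Theorem V, given Theorem IV.

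For Theorem IV we follow [8] in seeking two flows of equal weight that differ by a single cycle, and in first fixing coordinates to increase density. In place of the representation theory used there, we use the spread lemma of [14], [15], in the form given in [16, Theorem 1.2]:

> There is an absolute constant $C_0$ with the following property. Let $Y$ be a random subset of a finite set, with $|Y|\le N$, where $N\ge2$. Suppose $\kappa>1$ and $\Pr(U\subseteq Y)\le\kappa^{-|U|}$ for all $U$. If the elements are selected independently with probability $\theta\ge C_0(\log N)/\kappa$, then with probability at least $0.9$ the selected set contains a possible value of $Y$.

Applying this lemma to two random colour classes is the device of [14]. Here the two classes will be correlated so as to control how many cycles appear.

**The graph.** Take a graph from a family of connected cubic expanders [13] and subdivide each edge once. Call the result $J$, and let it have $N$ nodes. Its nodes are *branch* nodes, of degree three, and *middle* nodes, of degree two. For some constant $\beta>0$,

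$$\text{deleting at most }\beta N\text{ nodes of }J\text{ leaves a component with more than }N/2\text{ nodes.}\tag{11}$$

Indeed, deleting $t$ nodes destroys at most $3t$ edges of the cubic graph. By expansion, its components of at most half size then contain $O(t)$ vertices in all.

Choose an odd prime $p$ with $8C_0\log N\le p=O(\log N)$. A *state* is a pair $(a,\varphi)$ with $a\in\mathbb Z_p$ and $\varphi:\mathbb Z_p\to\{0,1\}$. Let $\Omega$ be the set of states. To each node of $J$ we assign a block of $O(p^2)$ arcs, in which each state selects certain paths.

A *branch block* has $p$ sources and $p$ sinks, each indexed by $\mathbb Z_p$. There is a separate path of three arcs from every source to every sink. The state $(a,\varphi)$ selects the paths from $u$ to $u+a$, for all $u$. Since $p$ is prime, two states with $a\ne a'$ differ by one cycle through all the sources and sinks.

A *middle block* has one source and one sink. For each pair $\{a,a'\}$ of distinct elements it has two arcs, called *gates* 0 and 1. All gates are vertex-disjoint. For each $a$, list the following stages:

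1. the source;
2. a new vertex private to $a$;
3. the pairs of gates $\{a,a'\}$, one stage for each $a'\ne a$, in any fixed order;
4. another new vertex private to $a$;
5. the sink.

Join each stage to the next by all possible arcs, entering gates at their tails and leaving at their heads. The state $(a,\varphi)$ selects the path through these stages that takes gate $\varphi(a')$ at $\{a,a'\}$.

For $a\ne a'$, the paths of $(a,\varphi)$ and $(a',\varphi')$ can meet internally only at $\{a,a'\}$. If $\varphi(a')\ne\varphi'(a)$, they differ by one cycle through the source and the sink. Otherwise their common gate cancels, and they differ by two disjoint cycles, one through the source and one through the sink.

For each middle node, identify the source of its block with a sink in one neighbouring block, and its sink with a source in the other. Use no terminal twice. Call the identified vertices *joints*. No two joints are adjacent or have a common neighbour.

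Finally, *bypass* each joint $z$: delete it, and insert an arc $uv$ for each pair of arcs $uz,zv$. The result is $G$. Its number of arcs satisfies

$$N\le\nu=O(N\log^2N).\tag{12}$$

An assignment $\omega\in\Omega^N$ selects exactly one arc into and one arc out of each joint. It therefore defines a set of arcs of $G$, with incidence vector $f(\omega)$. The net flow of $f(\omega)$ at each vertex is independent of $\omega$, so $f(\omega)-f(\omega')$ is a circulation.

**When the difference is one cycle.** Let $S$ be a connected set of at least two nodes of $J$. Choose a spanning tree of the induced graph $J[S]$. Let $X$ be the set of middle nodes incident with an edge of $J[S]$ outside the tree. Each node of $X$ has its other edge in the tree.

Suppose that $\omega=\omega'$ outside $S$, and that at each $i\in S$ their states $(a,\varphi)$ and $(a',\varphi')$ satisfy

$$a\ne a',\qquad \varphi(a')=\varphi'(a)\iff i\in X.\tag{13}$$

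*Then $f(\omega)-f(\omega')$ is the signed incidence vector of one cycle.*

To see this, look first at the graph before bypassing. The difference consists of one cycle for each node of $S\setminus X$ and two for each node of $X$. These cycles meet only at joints, two at a time. Their pattern of contacts is the spanning tree with one extra leaf for each node of $X$, and so is a tree.

Where two cycles meet, bypassing replaces $uz,u'z,zv,zv'$ by $uv,u'v'$, which fuses them into one. At a joint lying on only one cycle, bypassing replaces the joint by a vertex of a block outside $S$. That vertex is adjacent to no other joint, so it occurs nowhere else in the difference. Exactly one simple cycle remains.

**Fixing coordinates.** By (12), we may choose $\gamma$ so that the weights of the vectors $f(\omega)$ take at most $2^{\beta N}$ values. Some family $\mathcal F$ of assignments of equal weight then has density at least $2^{-\beta N}$ in $\Omega^N$.

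We maintain a set $S$ of free nodes, initially all of them, and a set $D$, initially empty. The members of $\mathcal F$ agree outside $S$, and density is measured in $\Omega^S$.

Suppose that some prescription of states on a nonempty $U\subseteq S$ is obeyed by more than a fraction $(2/|\Omega|)^{|U|}$ of $\mathcal F$. Impose it, and move $U$ from $S$ to $D$. The density grows by a factor exceeding $2^{|U|}$. Then fix the free nodes outside the large component of $J-D$ at their most frequent joint value, which does not decrease the density.

Since density cannot exceed 1, we always have $|D|\le\beta N$. The large component therefore exists by (11). Successive large components are nested, so after each round $S$ is exactly that component.

When the process stops, $S$ is connected, $|S|>N/2$, and $\mathcal F$ is nonempty. Regard a uniform member of $\mathcal F$ as a subset of $S\times\Omega$. It satisfies the hypothesis of the spread lemma with

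$$\kappa=|\Omega|/2=p\,2^{p-1},\qquad\theta=2^{-p-2},$$

because $\theta\kappa=p/8\ge C_0\log N$. Choose $X$ for this $S$ as above.

**Finding the two assignments.** Perform the following experiment independently at each $i\in S$. Colour each $a\in\mathbb Z_p$ red or blue by a fair coin. For every red $a$ and blue $a'$, choose a fair bit $\varphi_a(a')$. Give $\varphi_{a'}(a)$ the same value if $i\in X$, and the opposite value otherwise. Choose all remaining values of the functions $\varphi_a$ by independent fair coins. Put

$$R_i=\{(a,\varphi_a):a\text{ red}\},\qquad B_i=\{(a,\varphi_a):a\text{ blue}\}.$$

Every pair in $R_i\times B_i$ satisfies (13).

Given the colours, the red functions are independent and uniform. For $Z\subseteq\Omega$, let $z_a$ be the fraction of functions $\varphi$ with $(a,\varphi)\in Z$. Then

$$\Pr(R_i\cap Z=\varnothing)=\prod_a(1-z_a/2)\le e^{-2\theta|Z|}\le(1-\theta)^{|Z|}.\tag{14}$$

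Consider the event that some $\omega\in\mathcal F$ has $\omega_i\in R_i$ for every $i\in S$. Given the sets at all nodes except $i$, this event says that $R_i$ meets a certain set $Z$. By (14), its probability does not increase if $R_i$ is replaced by a set whose elements are selected independently with probability $\theta$.

Make this replacement at every node in turn and apply the spread lemma. The original event has probability at least $0.9$. By symmetry, so does the corresponding event for the sets $B_i$, and hence both occur for some outcome.

We obtain $\omega,\omega'\in\mathcal F$ satisfying (13). Their flows have equal weight and differ by one cycle, establishing Theorem IV.

By Theorem I, $\rho\log W=O(n)$ always suffices, so Theorem V is optimal up to the factor $\log^2n$. We do not know whether that factor can be removed.
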